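# A short convergence proof for a penalty-function-free line search SQP method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Xue, Shen and Pu for their non-monotone line search SQP method. The assumptions are theirs: smooth functions, consistent subproblems, bounded trial points and multipliers, and bounded, uniformly positive definite Hessian approximations. The method then either stops at a KKT point or has a KKT accumulation point. The proof rests on one inequality: the step size is at least a fixed multiple of the current tolerance for infeasibility. Under their additional local assumptions, we also prove their superlinear convergence theorem directly, without an auxiliary penalty function.

*MSC:* 90C30, 65K10

*Keywords:* SQP; Non-monotone line search; Global convergence; Local convergence; Second-order correction

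## 1. Introduction

We are concerned with the nonlinear program

$$
(\mathrm P)\qquad \min f(x)\quad\text{s.t.}\quad c_i(x)=0\ \ (i\in\mathcal E),\qquad c_i(x)\le 0\ \ (i\in\mathcal I), \tag{1}
$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable and $\mathcal E,\mathcal I$ partition $\{1,\dots,m\}$. Its Lagrangian is $L(x,\lambda)=f(x)+\lambda^{\mathrm T}c(x)$.

Sequential quadratic programming (SQP) methods for (P) can be globalized without a penalty parameter. Fletcher and Leyffer [2] did this with a filter. Ulbrich and Ulbrich [9] dispensed with the filter as well, in a non-monotone trust region method for equality constraints. Building on [9], Xue, Shen and Pu [10] designed a line search method for (P), in which the constraint violation is tested against a reference value of the max type used by Grippo, Lampariello and Lucidi [5]. Their main result [10, Theorem 2] is the global convergence of this method.

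Related work analyses other algorithms. Shen, Zhang, Wang and Shao [8] treat a non-monotone SQP method whose subproblems are always consistent. Funnel methods are studied by Gould and Toint [3] and by Kiessling, Leyffer and Vanaret [6]. Grapiglia and Sachs [4] simplify the convergence theory of non-monotone line searches in the unconstrained case. For the method of [10], we know of no proof other than the original one.

That proof establishes asymptotic feasibility through three lemmas: an induction on the past violations, a dichotomy for the reference value, and a geometric decay estimate over blocks of iterations. It then splits into two cases, according to whether a switching condition fails infinitely often. The second case is split again over three classes of step sizes.

We show that these steps can be dropped. Let $h_k$ be the constraint violation, $\mathcal R_k$ its reference value and $\alpha_k$ the step size. Under assumptions A1–A3 of Section 3, there is a constant $\kappa>0$ with $\alpha_k\ge\kappa\mathcal R_k$ at every iteration. Inserting this bound into the test on the constraints and taking an upper limit gives $h_k\to0$. If the search directions stayed away from zero, inserting it into the test on the objective would give $\sum\mathcal R_k<\infty$, although $\mathcal R_k$ would be at least of order $1/k$.

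The Taylor estimates, the lower bound on $\mathcal R_k$ and the use of the harmonic series all occur in [10]. Taking upper limits is a familiar device for recursions with delay. Our contribution is the way these are combined, and no result of [10] is assumed.

Section 2 recalls the algorithm, and Section 3 contains the whole proof of the main theorem. Section 4, which is not needed for it, proves the local theorem [10, Theorem 3] under the further assumptions A4–A7. For numerical results we refer to [10].

## 2. Algorithm

Write $g_k=\nabla f(x_k)$, $c_k=c(x_k)$ and $A_k=[\nabla c_1(x_k),\dots,\nabla c_m(x_k)]$. The constraint violation is measured by

$$
h(x)=v(c(x)),\qquad v(z)=\sum_{i\in\mathcal E}|z_i|+\sum_{i\in\mathcal I}\max\{0,z_i\},
$$

and $h_k=h(x_k)$. The function $v$ is convex and 1-Lipschitz for the $\ell_1$ norm, and it vanishes exactly on the vectors that satisfy the constraints.

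Given a symmetric positive definite matrix $B_k$, the direction $d_k$ solves

$$
\min_d\ g_k^{\mathrm T}d+\tfrac12d^{\mathrm T}B_kd\quad\text{s.t.}\quad v(c_k+A_k^{\mathrm T}d)=0. \tag{2}
$$

As in [10], this quadratic program is assumed throughout to be consistent. Its multiplier $\lambda_k$ satisfies

$$
\begin{gathered}
g_k+B_kd_k+A_k\lambda_k=0,\qquad v(c_k+A_k^{\mathrm T}d_k)=0,\\
\lambda_{k,i}\ge0\ \ (i\in\mathcal I),\qquad \lambda_{k,i}\,(c_k+A_k^{\mathrm T}d_k)_i=0\ \ (1\le i\le m).
\end{gathered}\tag{3}
$$

For $d_k=0$, these are the KKT conditions of (P) at $x_k$. Put $N_k=\|g_k+A_k\lambda_k\|=\|B_kd_k\|$.

The parameters are $\sigma,\xi,\eta,\eta_1,\eta_2\in(0,\frac12)$, $t\in(0,1)$, $\zeta_1>0$, $\zeta_2\in(2,3)$, $b_0>0$ and an integer $l>1$. Let $b_j=b_0/(j+1)$ and $j_0=0$. Let $\mathcal M_k$ be the largest of $h_{k-l+1},\dots,h_{k-1}$, where negative indices are omitted and $\mathcal M_0=0$.

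**Algorithm A** (*Reference value*).

- If $h_k<\min\{\eta_1b_{j_k},\eta_2N_k\}$, put $T_k=\min\{b_{j_k},N_k\}$. Otherwise put $T_k=h_k$.
- If the first alternative occurred and $T_k\ge\mathcal M_k$, put $j_{k+1}=j_k+1$. Otherwise put $j_{k+1}=j_k$.
- Return $\mathcal R_k=\max\{T_k,\mathcal M_k\}$.

The *switching condition* is

$$
g_k^{\mathrm T}d_k\le-\xi d_k^{\mathrm T}B_kd_k\quad\text{and}\quad h_k\le\zeta_1\|d_k\|^{\zeta_2}. \tag{4}
$$

We call a point $y$ *$\alpha$-acceptable* if

$$
h(y)\le(1-\eta\alpha)\mathcal R_k \tag{5}
$$

and, when (4) holds, also

$$
f(y)\le f(x_k)+\sigma\alpha g_k^{\mathrm T}d_k. \tag{6}
$$

The second-order correction $\tilde d_k$ is the solution, when there is one, of

$$
\min_d\ g_k^{\mathrm T}(d_k+d)+\tfrac12(d_k+d)^{\mathrm T}B_k(d_k+d)\quad\text{s.t.}\quad v\big(c(x_k+d_k)+A_k^{\mathrm T}d\big)=0. \tag{7}
$$

We write $y_k=x_k+d_k+\tilde d_k$.

**Algorithm B.** Choose $x_0$ and $B_0$, and set $k=0$.

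*Step 1.* Solve (2). Stop if $x_k$ is a KKT point of (P).

*Step 2.* Obtain $\mathcal R_k$ from Algorithm A.

*Step 3.* For $\alpha=1,t,t^2,\dots$, perform the following tests until a point is accepted.

- Accept $x_k+\alpha d_k$ if it is $\alpha$-acceptable.
- Failing that, if $\alpha=1$ or (4) is false, try $y_k$. Accept it if it exists, satisfies (5) for the current $\alpha$, and satisfies (6) for $\alpha=1$.

*Step 4.* Let $x_{k+1}$ be the accepted point and $\alpha_k$ the last value of $\alpha$. Choose $B_{k+1}$, increase $k$ by one and return to Step 1.

**Remark 1.** Two branches in the printed algorithm of [10] need interpretation. Its Step 5.2 has no instruction for a rejected point, and we let control pass to the correction step that follows. Its Step 5.3.2 returns to Step 1, which would undo the reduction of $\alpha$, and we read this as a return to the line search. Section 3 uses only two properties of the search: it ends no later than the first trial $\alpha$ for which $x_k+\alpha d_k$ is $\alpha$-acceptable, and $x_{k+1}$ is $\alpha_k$-acceptable. The proof therefore also covers the reading in which Step 5.2 simply backtracks.

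## 3. Global convergence

We work under the hypotheses of [10].

**A1.** A compact convex set $S$ contains all the points $x_k+\alpha d_k$, $0\le\alpha\le1$, and all the corrected points $y_k$.

**A2.** The functions $f$ and $c$ are twice continuously differentiable on $S$.

**A3.** There are $\delta,M>0$ such that $\delta I\preceq B_k\preceq MI$ and $\|\lambda_k\|_\infty\le M$ for all $k$.

**Remark 2.** By A1, $\|d_k\|\le D$ for some constant $D>0$. By Taylor's theorem there is $K>0$ such that, whenever $x,x+s\in S$,

$$
|f(x+s)-f(x)-\nabla f(x)^{\mathrm T}s|\le K\|s\|^2,\qquad \|c(x+s)-c(x)-\nabla c(x)^{\mathrm T}s\|_1\le K\|s\|^2. \tag{8}
$$

From (3) and A3 we get $N_k\ge\delta\|d_k\|$ and

$$
g_k^{\mathrm T}d_k+d_k^{\mathrm T}B_kd_k=\lambda_k^{\mathrm T}c_k\le Mh_k. \tag{9}
$$

**Lemma 1.** *Under A1–A3, the values $\mathcal R_k$ are bounded above by a constant $\bar R>0$, and*

$$
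\mathcal R_k\ge h_k,\qquad \mathcal R_k\ge\min\{\eta_1b_{j_k},\ \eta_2\delta\|d_k\|\}. \tag{10}
$$

*If there are infinitely many iterations, then $\limsup\mathcal R_k\le\limsup h_k$.*

**Proof.** Both alternatives of Algorithm A give $T_k\ge h_k$ and $T_k\ge\min\{\eta_1b_{j_k},\eta_2N_k\}$. This proves (10).

Put $e_k=b_{j_k}$ if $j_{k+1}=j_k+1$, and $e_k=0$ otherwise. In the former case $\mathcal R_k=T_k\le e_k$, and in the latter $\mathcal R_k=\max\{h_k,\mathcal M_k\}$. Hence

$$
\mathcal R_k\le\max\{e_k,\,h_{k-l+1},\dots,h_k\}.
$$

Now $h$ is bounded on $S$. The nonzero $e_k$ are $b_0,b_1,\dots$ in this order, each occurring at most once, so $e_k\le b_0$ and, in an infinite run, $e_k\to0$. The remaining claims follow. □

**Lemma 2.** *Under A1–A3, every line search is finite, and there is $\kappa>0$, independent of $k$, such that*

$$
\alpha_k\ge\kappa\mathcal R_k. \tag{11}
$$

**Proof.** A line search is entered only if $d_k\ne0$, and then $\mathcal R_k>0$ by (10). Put

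$$
\kappa=t\min\Big\{\frac1{\bar R},\ \frac{1-\eta}{KD^2},\ \frac{(1-\sigma)\xi\delta}{K\bar R}\Big\}.
$$

The interval $(\kappa\mathcal R_k,\kappa\mathcal R_k/t]$ lies in $(0,1]$, so it contains one of the trial values $1,t,t^2,\dots$. Call this value $\alpha$. It suffices to show that $x_k+\alpha d_k$ is $\alpha$-acceptable.

By convexity and (3), $v(c_k+\alpha A_k^{\mathrm T}d_k)\le(1-\alpha)h_k$. Therefore (8) gives

$$
h(x_k+\alpha d_k)\le(1-\alpha)h_k+K\alpha^2\|d_k\|^2. \tag{12}
$$

Since $h_k\le\mathcal R_k$ and $K\alpha D^2\le(1-\eta)\mathcal R_k$, this implies (5). If (4) holds, then (8) and $K\alpha\le(1-\sigma)\xi\delta$ give

$$
f(x_k+\alpha d_k)-f(x_k)-\alpha g_k^{\mathrm T}d_k\le(1-\sigma)\alpha\xi\delta\|d_k\|^2\le-(1-\sigma)\alpha g_k^{\mathrm T}d_k,
$$

which is (6). □

**Theorem 1** ([10, Theorem 2]). *Let the subproblems (2) be consistent and let A1–A3 hold. Then Algorithm B either stops at a KKT point of (P), or generates an infinite sequence with an accumulation point that is a KKT point of (P). In the latter case, moreover, $h_k\to0$.*

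**Proof.** By Lemma 2, we need only consider an infinite sequence of iterates.

*Feasibility.* By (5) and (11),

$$
h_{k+1}\le\mathcal R_k-\eta\kappa\mathcal R_k^2.
$$

Let $H=\limsup h_k$, and take a subsequence along which $h_{k+1}\to H$ and $\mathcal R_k$ tends to a limit $R$. Lemma 1 gives $R\le H$, so $R\le H\le R-\eta\kappa R^2$. This forces $R=H=0$, that is, $h_k\to0$.

*Stationarity.* Suppose that $\|d_k\|\ge\varepsilon>0$ for all large $k$. As $h_k\to0$, we eventually have

$$
Mh_k\le(1-\xi)\delta\varepsilon^2\quad\text{and}\quad h_k\le\zeta_1\varepsilon^{\zeta_2}.
$$

By (9), the switching condition (4) then holds. Using (6), (11), (10) and $j_k\le k$, we obtain for all large $k$

$$
f(x_k)-f(x_{k+1})\ \ge\ \sigma\xi\delta\varepsilon^2\alpha_k\ \ge\ \sigma\xi\delta\varepsilon^2\kappa\min\Big\{\frac{\eta_1b_0}{k+1},\ \eta_2\delta\varepsilon\Big\}.
$$

The right-hand sides have a divergent sum, which is impossible because $f$ is bounded on $S$.

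Hence $d_k\to0$ along a subsequence. By A1 and A3, we may assume that $(x_k,\lambda_k)\to(\bar x,\bar\lambda)$ along it. Since $B_kd_k\to0$ as well, passing to the limit in (3) yields the KKT conditions of (P) at $(\bar x,\bar\lambda)$. □

**Remark 3.** The memory length $l$ entered only through the fact that $k-l+1\to\infty$. Theorem 1 thus remains true, with the same proof, if $\mathcal M_k$ is the maximum of $h_i$ over $p(k)\le i<k$ for any integers $p(k)\to\infty$. In particular, the memory may grow without bound.

## 4. Local convergence

Let $x^*$ be a local minimizer of (P), and let $J=\mathcal E\cup\{i\in\mathcal I:c_i(x^*)=0\}$. Write $C=(c_i)_{i\in J}$ and $G_k=\nabla C(x_k)$, and let $P_k$ be the orthogonal projector onto the null space of $G_k^{\mathrm T}$. The symbols $G_*$ and $P_*$ denote the same objects at $x^*$. The additional hypotheses of [10] are as follows.

**A4.** The sequence of iterates is infinite, $x_k\to x^*$ and $B_k\to B^*$. Moreover, $\|d_k\|^\gamma\le\bar Lb_{j_k}$ for some constants $\bar L>0$ and $\gamma\in[1,2)$.

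**A5.** The point $x^*$ is a KKT point with multiplier $\lambda^*$, the columns of $G_*$ are linearly independent, and $\lambda_i^*>0$ for $i\in J\cap\mathcal I$.

**A6.** The matrix $W=\nabla^2_{xx}L(x^*,\lambda^*)$ is positive definite on the null space of $G_*^{\mathrm T}$.

**A7.** $\|P_k(B_k-W)d_k\|=o(\|d_k\|)$.

The proof in [10] introduces an exact penalty function and quotes results on it, on the size of the correction and on the rate. We argue directly, with classical tools. These are an expansion of the Lagrangian at the corrected point, in the tradition of Mayne and Polak [7], and the rate argument of Boggs, Tolle and Wang [1].

**Lemma 3.** *Under A1–A5, $d_k\to0$ and $\lambda_k\to\lambda^*$. For large $k$, we have $\lambda_{k,i}=0$ for $i\notin J$, the correction $\tilde d_k$ exists, and*

$$
C(x_k)+G_k^{\mathrm T}d_k=0,\qquad \tilde d_k=\mathcal O(\|d_k\|^2),\qquad C(y_k)=\mathcal O(\|d_k\|^3). \tag{13}
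$$

**Proof.** By (3), every accumulation point of the bounded sequence $(d_k,\lambda_k)$ is a KKT pair of the program (2) formed with $x^*$ and $B^*$. By strict convexity and A5, the only such pair is $(0,\lambda^*)$. For large $k$, the linearized constraints outside $J$ are therefore inactive, and $\lambda_{k,i}>0$ for $i\in J\cap\mathcal I$. Complementarity gives $\lambda_{k,i}=0$ for $i\notin J$, as well as the first relation in (13).

Consider the linear system

$$
B_ku+G_k\mu=0,\qquad G_k^{\mathrm T}u=-C(x_k+d_k).
$$

Its matrix tends to a nonsingular limit and its right-hand side is $\mathcal O(\|d_k\|^2)$, so $(u,\mu)=\mathcal O(\|d_k\|^2)$. Extend $\mu$ by zeros outside $J$. For large $k$, the pair $(u,\lambda_k+\mu)$ satisfies the KKT conditions of the strictly convex program (7), since the inactive constraints and the positive multipliers persist. Thus $\tilde d_k=u$, and

$$
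C(y_k)=\big(\nabla C(x_k+d_k)-G_k\big)^{\mathrm T}u+\mathcal O(\|u\|^2)=\mathcal O(\|d_k\|^3).\qquad\square
$$

**Theorem 2** ([10, Theorem 3]). *Let the subproblems (2) be consistent and let A1–A7 hold. Then $x_{k+1}\in\{x_k+d_k,\ x_k+d_k+\tilde d_k\}$ for all large $k$, and $x_k\to x^*$ superlinearly.*

**Proof.** *Acceptance.* By (10) and A4, $\|d_k\|^2=o(\mathcal R_k)$. By (12) and (13), both $h(x_k+d_k)$ and $h(y_k)$ are $\mathcal O(\|d_k\|^2)$. So both points eventually satisfy (5) with $\alpha=1$, and $x_k+d_k$ is accepted if (4) fails. It remains to show that $y_k$ satisfies (6) with $\alpha=1$ for the large $k$ at which (4) holds. For these $k$ we have $h_k=o(\|d_k\|^2)$, because $\zeta_2>2$.

Lemma 3 gives $f(y_k)=L(y_k,\lambda_k)+\mathcal O(\|d_k\|^3)$. Expand $L(\cdot,\lambda_k)$ about $x_k$, where its gradient is $-B_kd_k$, and use the identity in (9):

$$
f(y_k)=f(x_k)+g_k^{\mathrm T}d_k+\tfrac12d_k^{\mathrm T}Wd_k+o(\|d_k\|^2).
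$$

By the same identity, this can be written as

$$
f(y_k)-f(x_k)-\sigma g_k^{\mathrm T}d_k=(\tfrac12-\sigma)g_k^{\mathrm T}d_k+\tfrac12\big[\lambda_k^{\mathrm T}c_k+d_k^{\mathrm T}(W-B_k)d_k\big]+o(\|d_k\|^2). \tag{14}
$$

Let $\nu>0$ be a lower bound for the $\lambda_{k,i}$ with $i\in J\cap\mathcal I$ and $k$ large. Separating the inequality constraints with $c_i(x_k)<0$ from the other constraints in $J$, we find

$$
\lambda_k^{\mathrm T}c_k\le-\nu\|C(x_k)\|_1+(M+\nu)h_k.
$$

By (13), $(I-P_k)d_k=-G_k(G_k^{\mathrm T}G_k)^{-1}C(x_k)$. Hence A7 gives

$$
d_k^{\mathrm T}(W-B_k)d_k=o(\|d_k\|^2)+\mathcal O(\|d_k\|\,\|C(x_k)\|_1).
$$

Since $d_k\to0$, the bracket in (14) is at most $o(\|d_k\|^2)$. By (4), the term before it is at most $-(\frac12-\sigma)\xi\delta\|d_k\|^2$. So (14) is eventually negative, as required.

*Rate.* Put $z_k=x_k-x^*$. Since $P_kG_k=0$, for large $k$ we have

$$
-P_kB_kd_k=P_kg_k=P_k\nabla_xL(x_k,\lambda^*)=P_kWz_k+o(\|z_k\|).
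$$

Together with A7 and (13), this yields

$$
P_kW(z_k+d_k)=o(\|z_k\|+\|d_k\|),\qquad G_k^{\mathrm T}(z_k+d_k)=G_k^{\mathrm T}z_k-C(x_k)=\mathcal O(\|z_k\|^2).
$$

The linear maps $w\mapsto(P_kWw,G_k^{\mathrm T}w)$ converge to $w\mapsto(P_*Ww,G_*^{\mathrm T}w)$. The limit is injective by A6, since any $w$ in its kernel satisfies $w=P_*w$ and $w^{\mathrm T}Ww=0$. Therefore $\|z_k+d_k\|=o(\|z_k\|+\|d_k\|)$. It follows that $\|d_k\|=\mathcal O(\|z_k\|)$, and then

$$
x_{k+1}-x^*=z_k+d_k+\mathcal O(\|d_k\|^2)=o(\|z_k\|).\qquad\square
$$
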